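\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\IGW}{\mathrm{IGW}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
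\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{Inner Product Gromov--Wasserstein Alignment Between Gaussians:\\ A Closed Form up to a Universal Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner product Gromov--Wasserstein (IGW) distance between centered Gaussian measures is the Euclidean distance between their covariance spectra. For arbitrary means, Dandapanthula et al.\ reduced it to a nonconvex problem over orthogonal matrices. That problem is NP-hard, and the known analytic bounds can both miss the distance by an unbounded factor. We determine the distance in closed form up to a universal constant. On every separable Hilbert space, with no assumption on the means or covariances, we give upper and lower bounds whose ratio is less than $4.56$. The new term in these bounds comes from the effective conductance of an electrical network built on the two spectra. For equal spectra our formula is accurate within the factor $\pi/\sqrt2$, and this constant is sharp. We then show that the conductance is a positive definite kernel. Hence the space of all Gaussian measures under IGW embeds into a Hilbert space with distortion less than $4.56$, while in infinite dimensions every such embedding has distortion at least $\pi/2$. Finally, in $\R^d$ we refine both known bounds and construct an explicit coupling that is optimal up to a universal factor.
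\end{abstract}

\section{Introduction}\label{sec:intro}

Datasets produced by different sensors or embedding models rarely share a coordinate system. Gromov--Wasserstein (GW) alignment \cite{memoli} compares them through their internal geometry, and its inner product variant (IGW) \cite{vayer} looks for a coupling that distorts inner products as little as possible. The general problem is nonconvex, which makes Gaussian models attractive. For centered Gaussians, IGW is the $\ell^2$ distance between the ordered covariance spectra \cite{delon}. This one formula gives the value of the distance, comes with an explicit coupling, and turns each measure into a Euclidean feature vector.

Much less is known when the means are kept. Dandapanthula, Podkopaev, Kasiviswanathan, Ramdas, and Goldfeld \cite{source} expressed IGW between arbitrary Gaussians through a quadratic maximization over isometries and co-isometries. They bounded its value by treating the covariance and mean terms separately, and proposed tighter bounds as a subject for further work. Chen and Xia \cite{chenxia} have since proved that this type of maximization is NP-hard, so an efficiently computable exact formula is not to be expected. Moreover, both bounds of \cite{source} can be wrong by an arbitrarily large factor, already on the plane (Example~\ref{ex:plane}). We show that the formula, the coupling, and the Euclidean features of the centered case nevertheless extend to arbitrary means, at the price of constants that do not depend on the dimension or the data.

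\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, determines IGW between any two Gaussian measures on a separable Hilbert space within the factor $\sqrt{1+2\pi^2}<4.56$. It replaces the nonconvex problem of \cite[Theorem~3.1]{source} by an effective conductance, which in $\R^d$ is found by solving one linear system with at most $2d$ unknowns. No eigengap, condition number, or bound on the means enters the estimate.

We next prove that the conductance is a positive definite kernel on Gaussian measures. This gives an embedding into a Hilbert space with distortion less than $4.56$, which is an isometry on centered Gaussians (Theorem~\ref{thm:embedding}). For measures with equal spectra the distortion is at most $\pi/\sqrt2$. Theorem~\ref{thm:sharp} shows that this constant is sharp for our formula, and that no embedding of all Gaussians has distortion below $\pi/2$.

Finally, Theorem~\ref{thm:refined} gives a second pair of bounds in $\R^d$, which always lie between those of \cite{source}. The upper bound comes with an explicit coupling that is optimal up to a universal factor. When the two covariances have comparable eigengaps, these bounds also determine the \emph{excess} of $\IGW^2$ over the lower bound of \cite{source}, within a dimension-free factor that tends to one for multiplicatively close inputs.

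\subsection{Related Work}

\paragraph{IGW Between Gaussians.} Delon, Desolneux, and Salmona \cite{delon} solved the centered problem in $\R^d$. Entropic and sliced versions of the centered formula appear in Le et al.~\cite{le} and Gong, Rioux, and Goldfeld \cite{gong}. The closest work to ours is \cite{source}, whose variational characterization is our starting point. Its closed forms cover the univariate case and the case where the covariance-weighted means are aligned in spectral coordinates.

\paragraph{Optimization over Orthogonal Matrices.} The same trace problem with a rank-one linear term arises in the relaxation of quadratic assignment by Hadley, Rendl, and Wolkowicz \cite{hrw}; see \cite{chenxia} for this connection. We relax it to least squares by penalizing the residuals of both a matrix and its transpose. Amir, Kovalsky, and Dym \cite{amir} used this symmetrization for robust Procrustes problems, and also combined it with the commutator penalty of Ovsjanikov et al.~\cite{ovs}. Their constant-factor theorem concerns the vector residuals alone and rounds by the polar decomposition. To control the commutator as well, we round along a path of rotations. Section~\ref{sec:refined} also borrows two familiar tools: convexification by dual variables of an assignment problem, as in Anstreicher and Brixius \cite{ab}, and the Cayley transform, as in Wen and Yin \cite{wenyin}.

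\paragraph{Embeddings of Orbit Spaces.} Up to one explicit term, Gaussian IGW is the distance between orthogonal orbits of pairs formed by a symmetric matrix and a vector. Hilbert space embeddings of orbit spaces are studied by Cahill, Iverson, and Mixon \cite{cim} and Blum-Smith et al.~\cite{blum}, whose general results give finite distortion in each fixed dimension. Derksen \cite{derksen} obtained distortion $\sqrt2$ for orbits of tuples of vectors. We are not aware of an earlier dimension-free bound for matrix--vector pairs.

\subsection{Notation}

Throughout, $\cH$ is a real separable Hilbert space and $\cG(\cH)$ is the set of its Gaussian measures, degenerate ones included. The Frobenius and operator norms are $\norm{\cdot}_\F$ and $\norm{\cdot}_\op$, and a contraction is an operator with $\norm{X}_\op\le1$. We write $O(d)$ for the orthogonal group, $[X,Y]=XY-YX$ for the commutator, $\circ$ for the entrywise product, $\otimes$ for the Kronecker product, and $\dagger$ for the pseudoinverse. A symmetric kernel is \emph{positive definite} if all its Gram matrices are positive semidefinite. A map $\Psi$ from $\cG(\cH)$ to a Hilbert space has \emph{distortion} at most $c$ if, after rescaling, $\IGW(\mu_1,\mu_2)/c\le\norm{\Psi(\mu_1)-\Psi(\mu_2)}\le\IGW(\mu_1,\mu_2)$ for all $\mu_1,\mu_2$.

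\section{Background}\label{sec:background}

\paragraph{IGW and spectral data.} The squared distance $\IGW(\mu_1,\mu_2)^2$ is the infimum, over couplings $\rho$ of $\mu_1$ and $\mu_2$, of
\[
\cost(\rho)=\iint\big(\inner{x,x'}-\inner{y,y'}\big)^2\,d\rho(x,y)\,d\rho(x',y').
\]
Let $\mu_i=\Normal(m_i,\Sigma_i)\in\cG(\cH)$ for $i=1,2$. List the positive eigenvalues of $\Sigma_1$ as $\alpha_1\ge\alpha_2\ge\cdots$, followed by zeros if the rank is finite. Choose corresponding orthonormal eigenvectors $\phi_k$, with signs such that
\[
a_k:=\sqrt{\alpha_k}\,\inner{m_1,\phi_k}\ge0 .
\]
If $\alpha_k=0$, put $\phi_k=0$ and $a_k=0$. Let $A=\diag(\alpha)$, and let $V_1:\ell^2\to\cH$ send the $k$th coordinate vector to $\phi_k$. Define $\beta,b,B,V_2$ from $\mu_2$ in the same way. We call $(\alpha,a)$ and $(\beta,b)$ the \emph{spectral data}, and set
\[
N:=\abs*{\norm{m_1}^2-\norm{m_2}^2},\qquad S:=\norm{\alpha-\beta}.
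\]

\begin{proposition}[Dandapanthula et al.~\cite{source}, Theorems 3.1 and 3.5]\label{prop:source}
We have $\IGW(\mu_1,\mu_2)^2=N^2+D^2$, where
\begin{equation}\label{eq:D}
D^2=\norm\alpha^2+\norm\beta^2+2\norm a^2+2\norm b^2-2\max_{\norm C_\op\le1}\Big\{\sum_{i,j}\beta_i\alpha_jC_{ij}^2+2\inner{Ca,b}\Big\}
\end{equation}
and $C$ acts on $\ell^2$. Moreover, $\xi_-\le\IGW(\mu_1,\mu_2)^2\le\xi_+$ with
\begin{equation}\label{eq:old}
\xi_-:=N^2+S^2+2(\norm a-\norm b)^2,\qquad \xi_+:=N^2+S^2+2\norm{a-b}^2 .
\end{equation}
\end{proposition}

The maximum in \cite{source} is over contractions of $\cH$. The substitutions $C\mapsto V_2^*CV_1$ and $C\mapsto V_2CV_1^*$ pass between the two forms without changing the objective.

\paragraph{The finite-dimensional problem.} For data of length $d$, the convex objective in \eqref{eq:D} is maximized at an orthogonal matrix. Therefore
\begin{equation}\label{eq:orbit}
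D^2=\min_{C\in O(d)}F(C),\qquad F(C):=\norm{BC-CA}_\F^2+2\norm{b-Ca}^2 .
\end{equation}
For $C\in O(d)$ and $Z\sim\Normal(0,I_d)$, let $\rho_C$ be the law of $(m_1+V_1A^{1/2}Z,\ m_2+V_2B^{1/2}CZ)$. This is a coupling of $\mu_1$ and $\mu_2$. Expanding its cost in second moments, as in the proof of \cite[Theorem~3.1]{source}, gives
\begin{equation}\label{eq:cost}
\cost(\rho_C)=N^2+F(C).
\end{equation}

Chen and Xia \cite[Theorem~1.1]{chenxia} prove that it is NP-hard to decide whether $\min_{C\in O(d)}\{\tr(H_1CH_2C\T)+2p\T Cq\}\le\tau$, given rational diagonal matrices $H_1,H_2$ and rational $p,q,\tau$. Take $B=TI-H_1$ and $A=TI+H_2$ for large $T$, with $a=q$ and $b=-p$, and then reorder coordinates and change signs. This shows that comparing $D^2$ with a threshold is NP-hard for rational spectral data.

\section{A Closed Form for IGW Between Gaussian Measures}\label{sec:main}

We first state the two-sided estimate, and then describe the geometry that it reveals. Proofs are collected in Appendix~\ref{app:proofs}.

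\subsection{IGW Distance and Effective Conductance}

A rotation that mixes two eigenvectors is cheap when their eigenvalues are close. Weight can thus be moved between the coordinates of a mean, at a price that grows with the spectral distance. The following network quantifies this effect.

\begin{definition}[Conductance]\label{def:k}
For $a,b\in\ell^2$ and an array $w=(w_{ij})$ of nonnegative numbers, let
\begin{equation}\label{eq:k}
\kk_w(a,b):=\inf_{f,g}\Big\{\sum_ja_j^2f_j^2+\sum_ib_i^2(1-g_i)^2+\sum_{i,j}\frac{a_j^2b_i^2(g_i-f_j)^2}{w_{ij}}\Big\},
\end{equation}
where $f,g$ are real sequences, $0/0=0$, and $t/0=\infty$ for $t>0$. Put
\[
\cE_w(a,b):=\norm a^2+\norm b^2-4\,\kk_w(a,b).
\]
For Gaussian measures with spectral data $(\alpha,a)$ and $(\beta,b)$, take $w_{ij}=(\beta_i-\alpha_j)^2$ and define
\[
\kk(\mu_1,\mu_2):=\kk_w(a,b),\qquad R^2:=\cE_w(a,b)=\inner{m_1,\Sigma_1m_1}+\inner{m_2,\Sigma_2m_2}-4\,\kk(\mu_1,\mu_2).
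\]
\end{definition}

By Dirichlet's principle \cite{doyle}, $\kk(\mu_1,\mu_2)$ is the effective conductance between two terminals in a network with a node for each eigenvalue. The first terminal is joined to $\alpha_j$ with conductance $a_j^2$, the second is joined to $\beta_i$ with conductance $b_i^2$, and $\alpha_j$ is joined to $\beta_i$ with conductance $a_j^2b_i^2/(\beta_i-\alpha_j)^2$. Averaging $f$ over the copies of a repeated eigenvalue, with weights $a_j^2$, cannot increase \eqref{eq:k}, and likewise for $g$. Hence $\kk$ does not depend on the choice of eigenvectors. We show in Appendix~\ref{app:main} that $R^2\ge0$.

\begin{theorem}[IGW up to a universal constant]\label{thm:main}
For all $\mu_1,\mu_2\in\cG(\cH)$,
\begin{equation}\label{eq:main}
N^2+\max\{S,R\}^2\ \le\ \IGW(\mu_1,\mu_2)^2\ \le\ N^2+S^2+\frac{\pi^2}{2}(S+R)^2 .
\end{equation}
The right-hand side is at most $1+2\pi^2$ times the left-hand side.
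\end{theorem}

The proof identifies $R^2$ with the minimum of $\norm{BX-XA}_\F^2+\norm{b-Xa}^2+\norm{a-X\T b}^2$ over \emph{all} matrices $X$, which gives the lower bound. A minimizer may have small rank and be far from orthogonal. We use it as a flow that carries the weights $a_j^2$ to the weights $b_i^2$. Along the mixtures of these two weight sequences, the flow defines skew-symmetric velocities that are dominated entrywise by $X$ and $X\T$. Integrating the velocities produces the required orthogonal matrix.

\begin{remark}[Finite-dimensional formula]\label{rem:finite}
In $\R^d$, put $z_i=\Sigma_i^{1/2}m_i$. Lemma~\ref{lem:ls}, after a change of bases, gives
\[
\kk(\mu_1,\mu_2)=(z_1\otimes z_2)\T\Big[(\Sigma_1\otimes I-I\otimes\Sigma_2)^2+z_1z_1\T\otimes I+I\otimes z_2z_2\T\Big]^\dagger(z_1\otimes z_2).
\]
For computation it is better to use \eqref{eq:k}. After merging nodes joined by infinite conductances, it is a convex quadratic in at most $2d$ variables. It can therefore be minimized in $O(d^3)$ arithmetic operations from the spectral data.
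\end{remark}

\begin{example}[Nearly isotropic Gaussians on the plane]\label{ex:plane}
Let $\Sigma_1=\Sigma_2=\diag(1+\tau^2,1)$, $m_1=(\tau,0)\T$, and $m_2=(0,\tau)\T$, with $\tau>0$. Then $N=S=0$. The network consists of three edges in series, with conductances $p=\tau^2(1+\tau^2)$, $pq/\tau^4$, and $q=\tau^2$. Thus $R^2=p+q-4pq/(p+q+\tau^4)=\tau^4$, and
\[
\tau^2\le\IGW(\mu_1,\mu_2)\le\frac{\pi}{\sqrt2}\,\tau^2,\qquad\text{whereas}\qquad \sqrt{\xi_-}\le\frac{\tau^3}{\sqrt2},\quad\sqrt{\xi_+}\ge2\tau .
\]
As $\tau\to0$, neither bound in \eqref{eq:old} has the correct order.
\end{example}

\subsection{Hilbert Space Embedding and Sharpness}

We combine the three terms of Theorem~\ref{thm:main} into the single formula
\[
\Delta(\mu_1,\mu_2):=\sqrt{N^2+S^2+R^2}.
\]
For centered measures $N=R=0$, so $\Delta$ is exactly IGW. It remains a Hilbert space distance for all means.

\begin{theorem}[Hilbert space embedding]\label{thm:embedding}
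The kernel $\kk$ is positive definite on $\cG(\cH)$. Let $\mathcal K$ be its reproducing kernel Hilbert space, and for $\mu=\Normal(m,\Sigma)$ with ordered spectrum $\lambda(\Sigma)$ define
\[
\Phi(\mu):=\big(\norm m^2,\ \lambda(\Sigma),\ \sqrt2\,\kk(\mu,\cdot)\big)\in\R\oplus\ell^2\oplus\mathcal K .
\]
Then $\norm{\Phi(\mu_1)-\Phi(\mu_2)}=\Delta(\mu_1,\mu_2)$ and
\begin{equation}\label{eq:distortion}
\frac12\,\Delta^2\le\IGW^2\le\frac{1+\pi^2+\sqrt{1+\pi^4}}{2}\,\Delta^2 .
\end{equation}
In particular, $\Phi$ has distortion less than $4.56$. If $\lambda(\Sigma_1)=\lambda(\Sigma_2)$, then
\begin{equation}\label{eq:iso}
\Delta(\mu_1,\mu_2)\le\IGW(\mu_1,\mu_2)\le\frac\pi{\sqrt2}\,\Delta(\mu_1,\mu_2).
\end{equation}
\end{theorem}

The clustering method of \cite{source} centers each Gaussian and applies $k$-means to the spectra. With Theorem~\ref{thm:embedding}, one can keep the means and apply kernel $k$-means to $\Phi$, with every pairwise IGW distance preserved up to a universal factor. The next result shows that some loss is unavoidable.

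\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\cH$ be infinite-dimensional.
\begin{enumerate}
\item[(i)] The constant $\pi/\sqrt2$ in \eqref{eq:iso} cannot be decreased. Consequently, neither can the coefficient $\pi^2/2$ in \eqref{eq:main}.
\item[(ii)] Every map from $\cG(\cH)$ to a Hilbert space has distortion at least $\pi/2$.
\end{enumerate}
\end{theorem}

Both parts come from one family of finite-rank examples. Its spectra are unions of two arithmetic progressions, only one of which carries the mean. Sliding the progressions in opposite directions traces out an almost closed curve, and Wirtinger's inequality shows that opposite points of the curve stay far apart.

\section{Refined Bounds and an Explicit Coupling}\label{sec:refined}

For some inputs the interval $[\xi_-,\xi_+]$ is already short, as in the experiments of \cite{source}. The quantity of interest is then the excess $\IGW^2-\xi_-$, which we estimate by changing the weights of the network.

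Let $\cH=\R^d$ and assume that $a,b\ne0$, since otherwise $\xi_-=\xi_+$. Balance the two vectors by setting
\[
\hat a=\sqrt{\norm b/\norm a}\;a,\qquad \hat b=\sqrt{\norm a/\norm b}\;b,
\]
so that $\xi_+-\xi_-=2\norm{\hat a-\hat b}^2$. Fix $s>0$ and define the nonnegative weights
\begin{align*}
u_{ij}&:=\sum_{\min(i,j)\le k<\max(i,j)}\abs{\alpha_k+\alpha_{k+1}-2\alpha_j}\,(\beta_k-\beta_{k+1}),\\
v_{ij}&:=\tfrac13\big(s(\alpha_i-\alpha_j)^2+(\alpha_i-\alpha_j)(\beta_i-\beta_j)+s^{-1}(\beta_i-\beta_j)^2\big).
\end{align*}
Our bounds are the values of two linear least squares problems:
\begin{equation}\label{eq:G}
G_-:=\cE_u(\hat a,\hat b),\qquad G_+:=\min_{K=-K\T}\Big\{4\sum_{i,j}v_{ij}K_{ij}^2+2\norm{\hat b-\hat a-K(\hat a+\hat b)}^2\Big\}.
\end{equation}

\begin{theorem}[Refined bounds]\label{thm:refined}
Let $K$ attain $G_+$, and let $C=(I-K)^{-1}(I+K)\in O(d)$.
\begin{enumerate}
\item[(i)] \emph{(Nested bounds)} We have
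\[
\xi_-\le\xi_-+G_-\le\IGW(\mu_1,\mu_2)^2\le\cost(\rho_C)\le\xi_-+G_+\le\xi_+ .
\]
If $\xi_-<\xi_+$, the last inequality is strict. If in addition both spectra are simple, so is the first.
\item[(ii)] \emph{(Near-optimal coupling)} If $s=1$, then $\cost(\rho_C)\le\xi_-+G_+\le33\,\IGW(\mu_1,\mu_2)^2$.
\item[(iii)] \emph{(Accuracy for the excess)} Suppose that $0<s'\le s$ and $\eta\in[0,1]$ satisfy
\[
s'(\alpha_k-\alpha_{k+1})\le\beta_k-\beta_{k+1}\le s(\alpha_k-\alpha_{k+1})\quad(k<d),\qquad \abs{\hat b_k-\hat a_k}\le\eta\,(\hat a_k+\hat b_k)\quad(k\le d).
\]
Then $G_+\le(s/s')(1+6\eta^2+\eta^4)\,G_-$.
\end{enumerate}
\end{theorem}

The value $\eta=1$ is always admissible in (iii), so comparable eigengaps alone determine the excess within the factor $8s/s'$. As $s/s'\to1$ and $\eta\to0$, both bounds on the excess become exact in the relative sense, uniformly in the dimension.

\begin{remark}[Formula for the coupling]
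Suppose that $v_{ij}>0$ for $i\ne j$, and put $z=\hat a+\hat b$. Let $L$ be the positive semidefinite matrix with $L_{ij}=-z_iz_j/(4v_{ij})$ for $i\neq j$ and $L_{ii}=\sum_{j\ne i}z_j^2/(4v_{ij})$. The normal equations of \eqref{eq:G} give
\[
y=(I+L)^{-1}(\hat b-\hat a),\qquad K_{ij}=\frac{y_iz_j-z_iy_j}{4v_{ij}}\quad(i\ne j),\qquad G_+=2\inner{\hat b-\hat a,\,y}.
\]
Dropping $L$ recovers $\xi_+$. If $\Sigma_1$ is invertible, $\rho_C$ is induced by the map $x\mapsto m_2+V_2B^{1/2}CA^{-1/2}V_1^*(x-m_1)$.
\end{remark}

\section{Conclusion}

Although exact IGW alignment of uncentered Gaussians is NP-hard, one effective conductance determines the distance up to a universal constant and places all Gaussian measures in a common Hilbert space. The accuracy of the formula is known exactly for equal spectra. For unequal spectra we do not claim that our constants are optimal, and the best distortion in infinite dimensions is only located between $\pi/2$ and $4.56$. We also leave open whether the excess $\IGW^2-\xi_-$ has a comparable formula without any assumption on the eigengaps.

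\appendix
\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We need three finite-dimensional lemmas. For $a,b\in\R^d$, a nonnegative $d\times d$ array $w$, and $X\in\R^{d\times d}$, put
\[
E_w(X):=\sum_{i,j}w_{ij}X_{ij}^2+\norm{b-Xa}^2+\norm{a-X\T b}^2,\qquad \cL X:=w\circ X+Xaa\T+bb\T X .
\]

\begin{lemma}[Conductance and least squares]\label{lem:ls}
The operator $\cL$ is positive semidefinite, $ba\T$ lies in its range, and
\[
\kk_w(a,b)=\inner{ba\T,\cL^\dagger(ba\T)}_\F,\qquad \cE_w(a,b)=\min_XE_w(X).
\]
\end{lemma}
\begin{proof}
Let $\mathcal TX=(\sqrt w\circ X,\,Xa,\,X\T b)$, with the square root taken entrywise. Then $\mathcal T^*(Y,y,z)=\sqrt w\circ Y+ya\T+bz\T$ and $\cL=\mathcal T^*\mathcal T$. Since $ba\T=\mathcal T^*(0,b,0)$, this matrix lies in the range of $\cL$, and
\[
\inner{ba\T,\cL^\dagger(ba\T)}_\F=\min\big\{\norm Y_\F^2+\norm y^2+\norm z^2:\ \mathcal T^*(Y,y,z)=ba\T\big\}.
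\]
If $b_i=0$, setting $y_i$ and the $i$th row of $Y$ to zero preserves the constraint. If $a_j=0$, the same holds for $z_j$ and the $j$th column. We may therefore write $y_i=b_i(1-g_i)$ and $z_j=a_jf_j$. The constraint becomes $\sqrt{w_{ij}}\,Y_{ij}=a_jb_i(g_i-f_j)$, and eliminating $Y$ gives \eqref{eq:k}, with the stated conventions when $w_{ij}=0$. Finally,
\[
E_w(X)=\inner{X,\cL X}_\F-4\inner{X,ba\T}_\F+\norm a^2+\norm b^2
\]
is minimized at $X=2\cL^\dagger(ba\T)$, where it equals $\cE_w(a,b)$.
\end{proof}

In the next two lemmas $A=\diag(\alpha)$ and $B=\diag(\beta)$ are arbitrary real diagonal matrices. We write $E$ for $E_w$ with $w_{ij}=(\beta_i-\alpha_j)^2$, so the first term of $E(X)$ is $\norm{BX-XA}_\F^2$.

\begin{lemma}[Contractive minimizer]\label{lem:contraction}
The function $E$ has a minimizer with $\norm X_\op\le1$.
\end{lemma}
\begin{proof}
Write a minimizer as $X=U\diag(\sigma)W\T$ with $U,W\in O(d)$ and $\sigma_k\ge0$. Put $A'=W\T AW$, $B'=U\T BU$, $a'=W\T a$, and $b'=U\T b$. The entries of $U\T(BX-XA)W$ are $\sigma_lB'_{kl}-\sigma_kA'_{kl}$. Pairing $(k,l)$ with $(l,k)$ and using the symmetry of $A'$ and $B'$, we find
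\begin{align*}
E(X)&=\frac14\sum_{k,l}\Big[(\sigma_k+\sigma_l)^2(A'_{kl}-B'_{kl})^2+(\sigma_k-\sigma_l)^2(A'_{kl}+B'_{kl})^2\Big]\\
&\quad+\frac12\sum_k\Big[(1+\sigma_k)^2(a'_k-b'_k)^2+(1-\sigma_k)^2(a'_k+b'_k)^2\Big].
\end{align*}
No term increases when every $\sigma_k$ is replaced by $\min\{\sigma_k,1\}$.
\end{proof}

Let $\Gamma_t=(1-t)A+tB$ for $t\in[0,1]$. The identity $[\Gamma_t,X]=BX-XA-(1-t)(B-A)X-tX(B-A)$ shows that
\begin{equation}\label{eq:comm}
\norm{[\Gamma_t,X]}_\F\le\norm{BX-XA}_\F+\norm{B-A}_\F\qquad\text{whenever }\norm X_\op\le1 .
\end{equation}

\begin{lemma}[Paths of rotations]\label{lem:path}
Let $(K_t)_{t\in[0,1]}$ be a continuous family of skew-symmetric matrices. Solve $\dot O_t=K_tO_t$ with $O_0=I$, and let $C=O_1\in O(d)$. Then, for every continuously differentiable curve $c:[0,1]\to\R^d$,
\begin{align*}
\norm{BC-CA}_\F^2&\le\norm{B-A}_\F^2+\int_0^1\norm{[\Gamma_t,K_t]}_\F^2\,dt,\\
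\norm{c(1)-Cc(0)}^2&\le\int_0^1\norm{\dot c(t)-K_tc(t)}^2\,dt .
\end{align*}
\end{lemma}
\begin{proof}
Each $O_t$ is orthogonal, and
\[
\frac d{dt}\big(O_t\T\Gamma_tO_t\big)=O_t\T\big(B-A+[\Gamma_t,K_t]\big)O_t,\qquad\frac d{dt}\big(O_t\T c\big)=O_t\T(\dot c-K_tc).
\]
Integrate over $[0,1]$ and apply Jensen's inequality to the squared norms. The matrix $B-A$ is diagonal and $[\Gamma_t,K_t]$ has zero diagonal, so their squared norms add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition~\ref{prop:source}, $D\ge S$, and it remains to prove
\begin{equation}\label{eq:goal}
R^2\le D^2\le S^2+\frac{\pi^2}2(S+R)^2 .
\end{equation}

\emph{Finite dimensions.} Suppose that the data have length $d$. We have $E(C)=F(C)$ on $O(d)$, so Lemma~\ref{lem:ls} and \eqref{eq:orbit} give $0\le R^2\le D^2$. For the upper bound, take $X$ from Lemma~\ref{lem:contraction} and write
\[
e=\norm{BX-XA}_\F,\qquad r=b-Xa,\qquad r'=a-X\T b,\qquad\text{so that}\quad R^2=e^2+\norm r^2+\norm{r'}^2 .
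\]
With $\theta=\pi t/2$, join $a$ to $b$ by the curve
\[
c_i(t)=\sqrt{a_i^2\cos^2\theta+b_i^2\sin^2\theta}.
\]
(This mixture of weights is modeled on the comparison between the Hellinger and Le Cam distances \cite{lecam}. Moving weights by a flow on a graph is the viewpoint of discrete transport metrics \cite{maas}.)

Define diagonal matrices $P,Q$, depending on $t$, by
\[
(P_i,Q_i)=\begin{cases}(a_i\cos\theta,\ b_i\sin\theta)/c_i(t)&\text{if }a_ib_i>0,\\ (1,0)&\text{if }b_i=0,\\ (0,1)&\text{if }a_i=0<b_i.\end{cases}
\]
In each case $c_i,P_i,Q_i$ are smooth on $[0,1]$, and
\[
P^2+Q^2=I,\qquad Pc=a\cos\theta,\qquad Qc=b\sin\theta,\qquad \dot c=\frac\pi2\big(Qb\cos\theta-Pa\sin\theta\big).
\]
We apply Lemma~\ref{lem:path} to the skew-symmetric matrices
\[
K_t=\frac\pi2\big(QXP-PX\T Q\big).
\]
The identities above give $\dot c-K_tc=\frac\pi2(Qr\cos\theta-Pr'\sin\theta)$. By Cauchy--Schwarz in each coordinate,
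\[
2\int_0^1\norm{\dot c-K_tc}^2dt\le\frac{\pi^2}2\int_0^1\big(\norm r^2\cos^2\theta+\norm{r'}^2\sin^2\theta\big)dt=\frac{\pi^2}4\big(\norm r^2+\norm{r'}^2\big).
\]
Since $Q_i^2P_j^2+P_i^2Q_j^2\le1$, Cauchy--Schwarz also gives $(K_t)_{ij}^2\le\frac{\pi^2}4(X_{ij}^2+X_{ji}^2)$. Multiply this by $((\Gamma_t)_{ii}-(\Gamma_t)_{jj})^2$, sum over $i,j$, and use \eqref{eq:comm}:
\[
\norm{[\Gamma_t,K_t]}_\F^2\le\frac{\pi^2}2\norm{[\Gamma_t,X]}_\F^2\le\frac{\pi^2}2(e+S)^2 .
\]
Hence the orthogonal matrix $C$ of Lemma~\ref{lem:path} satisfies
\[
F(C)\le S^2+\frac{\pi^2}2\Big((e+S)^2+\norm r^2+\norm{r'}^2\Big)\le S^2+\frac{\pi^2}2(S+R)^2,
\]
where the last step uses $e\le R$. This proves \eqref{eq:goal}.

\emph{Infinite dimensions.} Truncate $\alpha,\beta,a,b$ to their first $d$ coordinates, and mark the resulting quantities by a superscript $(d)$. Clearly $S^{(d)}\to S$. For every contraction $C$, truncation changes the expression in braces in \eqref{eq:D} by at most
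\[
\sum_{\max(i,j)>d}\beta_i\alpha_j+2\norm{a-a^{(d)}}\norm b+2\norm a\norm{b-b^{(d)}}.
\]
This tends to zero because covariance operators are trace-class. Thus $D^{(d)}\to D$.

All terms in \eqref{eq:k} are nonnegative, so $\kk^{(d)}$ is nondecreasing and at most $\kk$. Conversely, choose minimizers $f^{(d)},g^{(d)}$ of the truncated problems. Clipping their entries to $[0,1]$ increases no term, so we may assume that they converge coordinatewise along a subsequence, to some $f,g$. Each term in \eqref{eq:k} is lower semicontinuous, including those with $w_{ij}=0$. By Fatou's lemma, the value of \eqref{eq:k} at $(f,g)$ is at most $\lim_d\kk^{(d)}$. Therefore
\begin{equation}\label{eq:limit}
\kk^{(d)}(\mu_1,\mu_2)\to\kk(\mu_1,\mu_2).
\end{equation}
It follows that $R^2\ge0$ and $R^{(d)}\to R$, so \eqref{eq:goal} passes to the limit. The last assertion of the theorem follows from $S+R\le2\max\{S,R\}$.
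\end{proof}

\subsection{Proof of Theorem \ref{thm:embedding}}

Fix spectral data for every Gaussian measure. The kernel is symmetric, as the substitution $(f,g)\mapsto(1-g,1-f)$ in \eqref{eq:k} shows. By \eqref{eq:limit}, it suffices to prove positive definiteness for data of a fixed length $d$.

Identify $\R^{d\times d}$ with $\R^d\otimes\R^d$ so that $ba\T$ becomes $a\otimes b$. Then
\[
\cL=(A^2+aa\T)\otimes I+I\otimes(B^2+bb\T)-2A\otimes B,
\]
and Lemma~\ref{lem:ls} gives the convergent integral
\[
\kk(\mu_1,\mu_2)=\int_0^\infty\inner{a\otimes b,\ e^{-t\cL}(a\otimes b)}\,dt .
\]
We factor the integrand by the expansion that is used for overlaps of continuous matrix product states \cite{vc}. Fix $t$, let $h=t/n$, and put
\[
M_0(\mu_1)=I-h(A^2+aa\T),\qquad M_1(\mu_1)=\sqrt{2h}\,A,
\]
with the same definitions for $\mu_2$. Then
\[
W_n:=M_0(\mu_1)\otimes M_0(\mu_2)+M_1(\mu_1)\otimes M_1(\mu_2)=I-h\cL+O(h^2),
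\]
so $W_n^n\to e^{-t\cL}$. On the other hand,
\[
\inner{a\otimes b,\ W_n^n(a\otimes b)}=\sum_{\epsilon\in\{0,1\}^n}\varphi_\epsilon(\mu_1)\,\varphi_\epsilon(\mu_2),\qquad \varphi_\epsilon(\mu_1):=\inner{a,\,M_{\epsilon_1}(\mu_1)\cdots M_{\epsilon_n}(\mu_1)\,a}.
\]
This is a positive definite kernel. Pointwise limits and integrals preserve that property, so $\kk$ is positive definite.

For $\mu_1=\mu_2$, Theorem~\ref{thm:main} gives $R=0$, that is, $\kk(\mu_1,\mu_1)=\norm a^2/2$. In general, therefore,
\[
R^2=2\kk(\mu_1,\mu_1)+2\kk(\mu_2,\mu_2)-4\kk(\mu_1,\mu_2)=2\norm{\kk(\mu_1,\cdot)-\kk(\mu_2,\cdot)}_{\mathcal K}^2,
\]
which proves that $\Delta=\norm{\Phi(\mu_1)-\Phi(\mu_2)}$.

The lower bound in \eqref{eq:distortion} follows from $\max\{S,R\}^2\ge(S^2+R^2)/2$. The upper bound holds because the largest eigenvalue of the quadratic form $S^2+\frac{\pi^2}2(S+R)^2$ is $(1+\pi^2+\sqrt{1+\pi^4})/2>1$. The squared distortion is thus at most $1+\pi^2+\sqrt{1+\pi^4}<20.79<4.56^2$. Setting $S=0$ in \eqref{eq:main} gives \eqref{eq:iso}.\qed

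\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{lemma}[A Wirtinger inequality]\label{lem:wirtinger}
For $x\in\R^n$, $\omega\in\R$, and $M>0$,
\[
\sum_{k=1}^n(2k+\omega)^2x_k^2+M^2\Big(\sum_{k=1}^nx_k\Big)^2\ge\frac{\norm x^2}{1+M^{-2}}.
\]
\end{lemma}
\begin{proof}
Let $f(\theta)=\sum_kx_ke^{\mathrm i(2k+\omega)\theta}$ and $\sigma=\abs{\sum_kx_k}$. In $L^2([0,\pi],d\theta/\pi)$ we have $\norm f=\norm x$ and $\norm{f'}^2=\sum_k(2k+\omega)^2x_k^2$. The Lipschitz function $\abs f-\sigma$ vanishes at $0$ and $\pi$, and its derivative is bounded in absolute value by $\abs{f'}$ almost everywhere. Wirtinger's inequality gives $\norm{\abs f-\sigma}\le\norm{f'}$. Hence $\norm x^2\le(\norm{f'}+\sigma)^2\le(1+M^{-2})(\norm{f'}^2+M^2\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For arbitrary pairs $(A,a)$ and $(B,b)$ with diagonal matrices, define $D$ by \eqref{eq:orbit} and put $R^2=\min E$. Both quantities are unchanged when we permute the coordinates of either pair, or add the same multiple of $I$ to $A$ and $B$. As a distance between orbits of an isometric group action, $D$ satisfies the triangle inequality.

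For large $T$, realize $(A,a)$ as the Gaussian measure $\Normal((A+TI)^{-1/2}a,\,A+TI)$ on a finite-dimensional subspace of $\cH$. Its mean tends to zero as $T\to\infty$. For the realizations of two pairs we thus have
\begin{equation}\label{eq:realize}
\IGW\to D,\qquad\text{and}\qquad \Delta\to R\ \text{ if the spectra agree.}
\end{equation}

Fix $n\ge1$ and $M>0$. For $t\in[0,2]$, let $\zeta_t=(A_t,a)$ in dimension $2n$, where
\[
A_t=\diag(2k+t)_{k=1}^n\oplus\diag(2k+1-t)_{k=1}^n,\qquad a=(M,\dots,M)\oplus(0,\dots,0).
\]
We claim that
\begin{gather}
D(\zeta_t,\zeta_{t'})^2\le2n(t-t')^2,\qquad D(\zeta_0,\zeta_2)^2\le2+4M^2,\label{eq:short}\\
D(\zeta_t,\zeta_{t+1})^2\ge\frac{2n}{1+M^{-2}}\qquad(0\le t\le1).\label{eq:far}
\end{gather}
The first bound follows by taking $C=I$. For the second, use the permutation that matches the common eigenvalues $3,\dots,2n$ of $A_0$ and $A_2$, matches $2$ with $1$, and matches $2n+1$ with $2n+2$. Only the last two matches contribute to $F$, each by $1+2M^2$.

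For \eqref{eq:far}, split $C\in O(2n)$ into four $n\times n$ blocks and consider $F(C)=E(C)$. In the two diagonal blocks the eigenvalue differences are odd integers, so these blocks contribute at least their squared Frobenius norms. Along a row of the lower left block, the differences form a progression of step $2$, and the corresponding coordinate of $Ca-a$ is $M$ times the sum of that row of the block. The same holds for each column of the upper right block and the corresponding coordinate of $C\T a-a$. Applying Lemma~\ref{lem:wirtinger} to these rows and columns gives $E(C)\ge\norm C_\F^2/(1+M^{-2})$, which is \eqref{eq:far}.

\emph{(i)} The matrices $A_0$ and $A_1$ have the same spectrum. Test $E$ on the matrix $X$ that vanishes outside its upper left block and has entries
\[
X_{kl}=\frac{4}{\pi^2\,(2(k-l)+1)^2}
\]
there. Since $\sum_{j\in\mathbb Z}(2j+1)^{-2}=\pi^2/4$, we have $\norm{A_1X-XA_0}_\F^2\le4n/\pi^2$. The $k$th row sum and the $k$th column sum of the block differ from $1$ by $O(k^{-1}+(n+1-k)^{-1})$. The two squared residuals are therefore $O(M^2)$, uniformly in $n$, and
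\[
R(\zeta_0,\zeta_1)^2\le\frac{4n}{\pi^2}+O(M^2).
\]
Compare this with \eqref{eq:far}, and let $n\to\infty$ and then $M\to\infty$. The supremum of $D/R$ over these pairs is at least $\pi/\sqrt2$, and \eqref{eq:realize} proves (i).

\emph{(ii)} We use the standard inequality for cycles (see \cite{linial}): for vectors $(y_j)_{j\in\mathbb Z/2p\mathbb Z}$ in a Hilbert space,
\[
\sin^2\Big(\frac\pi{2p}\Big)\sum_j\norm{y_{j+p}-y_j}^2\le\sum_j\norm{y_{j+1}-y_j}^2 .
\]
Indeed, the $k$th discrete Fourier mode has weight $4\sin^2(\pi k/2p)$ on the right. On the left its weight is $4\sin^2(\pi/2p)$ for odd $k$ and zero for even $k$.

Suppose that $\Psi$ has distortion at most $c$. Apply the inequality to the images under $\Psi$ of the realizations of $\zeta_{j/p}$, $0\le j<2p$, and let $T\to\infty$. By \eqref{eq:short} and the triangle inequality, each edge of this cycle, including the closing one, has $D$-length at most $\sqrt{2n}/p+\sqrt{2+4M^2}$. Together with \eqref{eq:far}, this gives
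\[
\frac{\sin^2(\pi/2p)}{c^2}\cdot\frac{2n}{1+M^{-2}}\le\Big(\frac{\sqrt{2n}}p+\sqrt{2+4M^2}\Big)^2 .
\]
Letting $n\to\infty$ and then $M\to\infty$ yields $c\ge p\sin(\pi/2p)$. The right-hand side tends to $\pi/2$ as $p\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:refined}}

In this proof, $E_u$, $E_v$, $\cE_u$, and $\cE_v$ are formed with the vectors $\hat a,\hat b$, and $z=\hat a+\hat b$.

\begin{proof}[Proof of (i)]
Choose numbers $\psi_k$ with $\psi_k-\psi_{k+1}=(\alpha_k+\alpha_{k+1})(\beta_k-\beta_{k+1})$. Because $\alpha$ is nonincreasing, the sum defining $u_{ij}$ telescopes to
\[
u_{ij}=\psi_i-\psi_j-2\alpha_j(\beta_i-\beta_j).
\]
Thus $(\beta_i-\alpha_j)^2-u_{ij}$ is a function of $i$ plus a function of $j$. For $O\in O(d)$, the array $(O_{ij}^2)$ is doubly stochastic, so $\sum_{i,j}((\beta_i-\alpha_j)^2-u_{ij})O_{ij}^2$ does not depend on $O$. At $O=I$ it equals $S^2$. Also, $\norm{b-Oa}^2=(\norm a-\norm b)^2+\norm{\hat b-O\hat a}^2$. By \eqref{eq:cost},
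\begin{equation}\label{eq:excess}
\cost(\rho_O)-\xi_-=\norm{BO-OA}_\F^2-S^2+2\norm{\hat b-O\hat a}^2=E_u(O).
\end{equation}
Minimizing over $O$ and using Lemma~\ref{lem:ls}, we obtain $\IGW^2-\xi_-\ge G_-\ge0$.

We now bound \eqref{eq:excess} at $O=C$. Since $\norm{(I-K)^{-1}}_\op\le1$,
\begin{equation}\label{eq:cayleyvec}
\norm{\hat b-C\hat a}=\norm{(I-K)^{-1}(\hat b-\hat a-Kz)}\le\norm{\hat b-\hat a-Kz}.
\end{equation}
The matrix $H=2\int_0^1K(I-t^2K^2)^{-1}dt$ is real and skew-symmetric. In a unitary basis where $K=\diag(\mathrm i\omega_k)$, it equals $\diag(2\mathrm i\arctan\omega_k)$, so $e^H=C$. Comparing entries in that basis and using that $\arctan$ is $1$-Lipschitz, we get $\norm{[Y,H]}_\F\le2\norm{[Y,K]}_\F$ for every matrix $Y$.

The quantity $\norm{BC-CA}_\F^2-\norm{B-A}_\F^2=2\tr(AB)-2\tr(CAC\T B)$ is unchanged when $(A,B)$ is replaced by $(s^{1/2}A,s^{-1/2}B)$. Apply Lemma~\ref{lem:path} to the rescaled matrices, with $K_t=H$:
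\[
\norm{BC-CA}_\F^2-S^2\le4\int_0^1\norm*{\big[(1-t)s^{1/2}A+ts^{-1/2}B,\ K\big]}_\F^2dt=4\sum_{i,j}v_{ij}K_{ij}^2 .
\]
With \eqref{eq:excess} and \eqref{eq:cayleyvec}, this gives $\cost(\rho_C)\le\xi_-+G_+$. Testing \eqref{eq:G} on the zero matrix gives $G_+\le\xi_+-\xi_-$.

For strictness, suppose that $\delta=\hat b-\hat a\ne0$. Then $z\ne0$ and $\delta\perp z$, since $\hat a$ and $\hat b$ are nonnegative and have equal norms. At the skew-symmetric matrix $\varepsilon(\delta z\T-z\delta\T)$, the objective defining $G_+$ equals $2\norm\delta^2(1-\varepsilon\norm z^2)^2+O(\varepsilon^2)$. This is less than $2\norm\delta^2=\xi_+-\xi_-$ for small $\varepsilon>0$. If both spectra are simple, then $u_{ij}>0$ for $i\ne j$. A matrix with $E_u(X)=0$ would then be diagonal, with $X_{ii}\hat a_i=\hat b_i$ and $X_{ii}\hat b_i=\hat a_i$. This forces $\hat a_i^2=\hat b_i^2$ for all $i$, contradicting $\delta\neq0$. Hence $G_->0$.
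\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
We first show that if $\abs{\hat b_i-\hat a_i}\le\eta z_i$ for all $i$, then
\begin{equation}\label{eq:compare}
G_+\le(1+6\eta^2+\eta^4)\,\cE_v .
\end{equation}
Let $\eta_i=(\hat b_i-\hat a_i)/z_i$, with $\eta_i=0$ if $z_i=0$. Let $P,Q$ be diagonal with entries $P_i=(1-\eta_i)/2$ and $Q_i=(1+\eta_i)/2$. Then $Pz=\hat a$, $Qz=\hat b$, and $Q\hat b-P\hat a=\hat b-\hat a$. Given any $X$, the skew-symmetric matrix $K'=QXP-PX\T Q$ satisfies
\[
\hat b-\hat a-K'z=Q(\hat b-X\hat a)-P(\hat a-X\T\hat b).
\]
Since $2(P_i^2+Q_i^2)\le1+\eta^2$, Cauchy--Schwarz and the symmetry of $v$ give
\begin{align*}
2\norm{\hat b-\hat a-K'z}^2&\le(1+\eta^2)\big(\norm{\hat b-X\hat a}^2+\norm{\hat a-X\T\hat b}^2\big),\\
4\sum_{i,j}v_{ij}(K'_{ij})^2&\le\sum_{i,j}8\,(Q_i^2P_j^2+P_i^2Q_j^2)\,v_{ij}X_{ij}^2 .
\end{align*}
Here $8(Q_i^2P_j^2+P_i^2Q_j^2)=(1-\eta_i\eta_j)^2+(\eta_i-\eta_j)^2\le1+6\eta^2+\eta^4$. Adding the two bounds and minimizing over $X$ proves \eqref{eq:compare}.

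For (ii), let $C_\star$ attain \eqref{eq:orbit}. Put $e=\norm{BC_\star-C_\star A}_\F$ and $J=e^2+2\norm{\hat b-C_\star\hat a}^2$, so that
\[
\IGW^2=N^2+2(\norm a-\norm b)^2+J.
\]
The proof of (i) shows that $e^2-S^2=\sum_{i,j}u_{ij}(C_\star)_{ij}^2\ge0$. For $s=1$, inequality \eqref{eq:comm} therefore gives
\[
\sum_{i,j}v_{ij}(C_\star)_{ij}^2=\int_0^1\norm{[\Gamma_t,C_\star]}_\F^2\,dt\le(e+S)^2\le4e^2 .
\]
Thus $\cE_v\le E_v(C_\star)\le4J$. By \eqref{eq:compare} with $\eta=1$, we have $S^2+G_+\le33J$, and hence $\xi_-+G_+\le33\,\IGW^2$.

For (iii), insert the lower bound on $\beta_k-\beta_{k+1}$ into the definition of $u_{ij}$. The sum telescopes and yields $u_{ij}\ge s'(\alpha_i-\alpha_j)^2$. The upper bound gives $\abs{\beta_i-\beta_j}\le s\abs{\alpha_i-\alpha_j}$, so $v_{ij}\le s(\alpha_i-\alpha_j)^2$. Since $s/s'\ge1$, it follows that $\cE_v\le(s/s')\,\cE_u=(s/s')\,G_-$. Combining this with \eqref{eq:compare} completes the proof.
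\end{proof}

\end{document}
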